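# Generic Convex Duality for Optimal Control of Killed Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article concerns finite horizon control of an Itô diffusion that is killed at its first contact with the boundary of a compact domain. The coefficients are Lipschitz in the state, the costs are continuous, the input set is compact, and the noise may be controlled and degenerate. In this generality the upper envelope of the smooth Hamilton-Jacobi subsolutions can lie strictly below the value function. It is shown that, in the interior, the envelope always equals the lower limit of the values of nearby problems, obtained by perturbing either the space-time domain or, on a Lipschitz domain, the drift. For all perturbations outside countably many Lipschitz hypersurfaces, and for all costs at once, the envelope equals the value function at almost every interior point and at every interior point where the noise is nondegenerate. Strong comparison of viscosity solutions holds at the same points. Examples show that the exceptional set of drifts can have codimension one. For polynomial data on a Lipschitz domain, the limit of the sum of squares hierarchy is identified.**

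## I. Introduction

Convex duality in optimal control goes back to Vinter and Lewis [1] for deterministic systems and to Fleming and Vermes [2] for diffusions. The control problem is embedded in a linear program over occupation measures. The dual program computes the upper envelope $W$ of the smooth subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation, and the method is exact when $W$ equals the value function $V$. General linear programming formulations are given in [3], [4], and recent duality results on the whole space in [5].

Pakniyat and Vasudevan [6] formulated the method for diffusions killed on the boundary of a compact convex set. Their main theorem [6, Theorem 4.5] asserts that $W=V$, with no condition on the dynamics at the boundary. Some condition is needed, because the linear program allows a path to touch the boundary and continue. Example 5.3 below meets the hypotheses of [6] and has $W=0$ and $V\ge1$ on an open set.

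Established exactness results exclude this behavior by structural assumptions. For scalar diffusions, Dumitrescu, Leutscher and Tankov [7] require an unattainable boundary or uncontrolled nondegenerate noise. The sum of squares (SOS) methods of [8], [9] for exit problems concern uncontrolled elliptic diffusions. In the viscosity theory, non-uniqueness for exit problems was studied by Barles and Perthame [10]. The strong comparison theorems of [11], [12] and the continuity theorem of [13] impose conditions on the drift and noise at a smooth boundary, and the recent work [14] on extremal solutions assumes uniform ellipticity. For deterministic state constraints, Augier, Korda and Rios-Zertuche [15] relate the absence of a gap to stability under perturbation of the domain, and they ask whether gaps are generic or structurally stable.

The first objective of this paper is to determine what $W$ computes for a killed diffusion when no such structure is present. We perturb either the space-time domain, which may be arbitrarily irregular, or the drift on a fixed Lipschitz domain. In both cases $W$ is the lower limit of the perturbed values. Duality therefore holds at an interior point if and only if the value there is lower semicontinuous in the perturbation.

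The second objective is to show that duality is generic. Outside a set of perturbations of codimension one, the following statements hold in the interior for all continuous costs (Theorem 4.7).

- The function $W$ is the lower semicontinuous envelope of $V$.
- At almost every point, $W=V$, the function $V$ is continuous, and every viscosity subsolution lies below every viscosity supersolution.
- The same is true at *every* point where the noise is nondegenerate, or where it satisfies Hörmander's condition and the input acts through the noise directions.

In particular, suppose that the noise is nondegenerate inside a convex body, with any degeneracy on its boundary. Then the formula of [6] holds throughout the interior for all drifts outside a set of codimension one.

The main difficulty is that the value of a killed process is not monotone in the domain, as it would be for a state constraint. The controller wants some boundary contacts and must avoid others, and the contacts occur at random times. We separate the two kinds by the boundary slack of a nearly optimal dual solution. We then displace the process relative to the boundary, inward at unwanted contacts and outward at wanted ones. A drift with a fast exponential weight in time produces this displacement despite the noise. The use of an inward shift in a comparison proof comes from Soner [16], and the covering by Lipschitz hypersurfaces comes from Zajíček [17]. Perron's method and the doubling of variables are used as in [18].

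Section II states the problem and the two classes of perturbations. Section III bounds $V$ from above by the largest viscosity subsolution. Section IV studies the weak problem and proves the main theorem. Section V treats polynomial problems and gives examples, and Section VI concludes.

## II. Problem Statement

Let $w$ be a standard $d$-dimensional Wiener process and let $U\subset\mathbb R^m$ be nonempty and compact. Consider

$$dx_s=f(s,x_s,u_s)\,ds+g(s,x_s,u_s)\,dw_s,\qquad x_t=x. \tag{1}$$

The coefficients are bounded and continuous on $[0,T]\times\mathbb R^n\times U$, and Lipschitz in $x$ uniformly in the other variables. The set $\mathscr U_t$ of inputs consists of the $U$-valued processes that are progressively measurable for the filtration of $(w_s-w_t)_{s\ge t}$.

Fix a closed ball $B\subset\mathbb R^n$ and put $Z=[0,T]\times B$. The domain is described by a function $h\in C(Z)$ that is negative on $[0,T]\times\partial B$:

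$$K=\{h\ge0\},\quad \Sigma=\{h=0\},\quad Q=\{h>0,\ t<T\},\quad K_T=K\cap\{t=T\}. \tag{2}$$

A fixed compact state set $X$, with interior $X^0$ and boundary $X^\partial$, corresponds to taking for $h$ the signed distance to $X^\partial$.

A *cost* is a triple $c=(l,\ell,L)\in C(Z\times U)\times C(Z)\times C(B)$. Functions given on $B$ are extended by projection onto $B$ when necessary. For $z=(t,x)\in K$, let $\theta=\inf\{s\ge t:(s,x_s)\in\Sigma\}\wedge T$ and

$$J(z,\boldsymbol u)=\mathbb E\Big[\int_t^\theta l(s,x_s,u_s)\,ds+\mathbb I_{\theta<T}\,\ell(\theta,x_\theta)+\mathbb I_{\theta=T}\,L(x_T)\Big],\qquad V(z)=\inf_{\boldsymbol u\in\mathscr U_t}J(z,\boldsymbol u). \tag{3}$$

We write $\|\cdot\|$ for the supremum norm and set $M=1+T\|l\|+\|\ell\|+\|L\|$. Upper and lower semicontinuous envelopes on $K$ are denoted by $V^*$ and $V_*$, and $C^2$ means $C^2(\mathbb R^{1+n})$.

The problem will depend on a parameter $p$ in an open subset $\mathscr P$ of a separable Banach space $E$, in one of two ways.

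**(B) Boundary perturbations.** The dynamics are fixed, and $E$ is continuously and densely embedded in $C(Z)$. The set $\mathscr P$ consists of the $p\in E$ that are negative on $[0,T]\times\partial B$, and $h=p$.

**(D) Drift perturbations.** The compact state set $X\subset\operatorname{int}B$ is fixed. There are a smooth vector field $\nu$ and $r_0\in(0,1]$ such that

$$x+s(\nu(x)+\zeta)\in X^0\qquad\text{for }x\in X,\ 0<s\le r_0,\ |\zeta|\le r_0. \tag{4}$$

The space $\mathscr P=E$ is continuously and densely embedded in $C(Z;\mathbb R^n)$, each of its elements is Lipschitz in $x$ uniformly in $t$, and the drift is $f+p$.

Condition (4) holds for the closure of any bounded Lipschitz domain. For a convex body one can take $\nu(x)=x_0-x$ with $x_0\in X^0$. In both cases $E$ may be a $C^k$ space with $k\ge1$. A subscript $p$ indicates dependence on the parameter.

A *Lipschitz hypersurface* in $E$ is the graph of a real Lipschitz function over a closed hyperplane. A set is *thin* if countably many Lipschitz hypersurfaces cover it. Thin sets are meagre, and they are null for every nondegenerate Gaussian measure on $E$.

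A point $z=(t,x)\in Q$ is *diffusive* for a given problem if one of the following local conditions holds.

**(N1)** The matrix $gg^{\mathsf T}(z,u)$ is positive definite for every $u\in U$.

**(N2)** For $(s,y)$ near $z$, the diffusion coefficient is $g_0(y)$ and the drift is $f_0(y)+g_0(y)a(s,y,u)$, where $a$ is bounded and $f_0,g_0$ are smooth. The columns of $g_0$, together with their iterated Lie brackets with each other and with the Stratonovich drift of $(f_0,g_0)$, span $\mathbb R^n$ at $x$.

## III. Strong Formulation

The parameter and the cost are fixed in this section.

### A. Occupation Measures and Dynkin Formula

For $v\in C^2$ put

$$\mathscr A^uv=\partial_tv+f\cdot\nabla v+\tfrac12\operatorname{tr}(gg^{\mathsf T}\nabla^2v),\qquad Hv=\min_{u\in U}(\mathscr A^uv+l). \tag{5}$$

An input applied from $z\in Q$ defines three measures. The measure $\mu$ on $K\times U$ is the expected occupation measure of $(s,x_s,u_s)$ up to time $\theta$. The measures $\eta$ on $\Sigma$ and $\kappa$ on $K_T$ are the laws of $(\theta,x_\theta)$ restricted to $\{\theta<T\}$ and $\{\theta=T\}$. Let $\mathscr M_S(z)$ be the set of these triples. Then $J=\langle l,\mu\rangle+\langle\ell,\eta\rangle+\langle L,\kappa\rangle$, and Dynkin's formula reads

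$$\langle v,\eta\rangle+\langle v,\kappa\rangle=v(z)+\langle\mathscr Av,\mu\rangle\qquad\text{for all }v\in C^2. \tag{6}$$

Let $\mathscr S$ be the set of *smooth subsolutions*, that is, of $v\in C^2$ with

$$Hv\ge0\text{ on }K,\qquad v\le\ell\text{ on }\Sigma,\qquad v\le L\text{ on }K_T. \tag{7}$$

Smooth supersolutions satisfy the three reverse inequalities. By (6), every $v\in\mathscr S$ satisfies $v\le V$ on $K$.

### B. Viscosity Solutions

The boundary condition is understood in the generalized sense of [10], [18]. Let $\psi$ be bounded and upper semicontinuous on $K$. Call $z\in K$ *free* if $z\notin\Sigma$ or $\psi(z)>\ell(z)$. Then $\psi$ is a *viscosity subsolution* if, at every free point $z=(t,x)$:

- when $t=T$, one has $\psi(z)\le L(x)$;
- when $t<T$, one has $H\varphi(z)\ge0$ for every $\varphi\in C^2$ such that $\psi-\varphi$ has a local maximum at $z$ relative to $K$.

A *viscosity supersolution* is bounded and lower semicontinuous. Its free points are those with $z\notin\Sigma$ or $\psi(z)<\ell(z)$. At these points we require $\psi\ge L$ when $t=T$, and $H\varphi\le0$ at local minima of $\psi-\varphi$ when $t<T$.

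We will often use the following observation. If $z$ is free for $\psi$, $z_j\to z$ and $\psi_j(z_j)\to\psi(z)$, then $z_j$ is free for $\psi_j$ for large $j$.

*Lemma 3.1:* Every smooth subsolution lies below every viscosity supersolution. Every viscosity subsolution lies below every smooth supersolution.

*Proof:* Let $v\in\mathscr S$, let $\psi$ be a viscosity supersolution, and put $\varphi=v-\varepsilon(T-t)$ with $\varepsilon>0$. Suppose that $\psi-\varphi$ has a negative minimum at $z$. Then $\psi(z)<v(z)$, so $z$ is free and cannot lie in $K_T$. This gives $0\ge H\varphi(z)\ge\varepsilon$, a contradiction. Now let $\varepsilon\to0$. The second statement is proved symmetrically. ∎

The functions $\pm(\|\ell\|+\|L\|+\|l\|(T-t))$ are a smooth supersolution and a smooth subsolution, and both are bounded by $M$ on $K$.

We also need terminal barriers. For $(T,x)\in\Sigma$, let $L^+(x)$ and $L^-(x)$ be the larger and the smaller of $L(x)$ and $\ell(T,x)$. At other points of $K_T$ put $L^\pm=L$. The terminal conditions above say that $\psi\le L^+$ and $\psi\ge L^-$, respectively. Given $(T,x)\in K_T$ and $\varepsilon>0$, the functions

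$$\varphi^\pm(s,y)=L^\pm(x)\pm\big(\varepsilon+k_1|y-x|^2+k_2(T-s)\big) \tag{8}$$

are a smooth supersolution and a smooth subsolution if first $k_1$ and then $k_2$ is taken large. We may also arrange that $\mathscr A^u\varphi^++l\le0$ for all $u$.

### C. The Largest Subsolution

The next lemma is a standard consequence of dynamic programming. We include a proof because $J$ need not be semicontinuous.

*Lemma 3.2:* The function $V^*$ is a viscosity subsolution.

*Proof:* Let $(t,x)\in Q$ and $t<t'<T$, and let $\varphi\in C(K)$ satisfy $\varphi\ge V$. We first show that, along the trajectory of any constant input,

$$V(t,x)\le\mathbb E\Big[\int_t^{\theta\wedge t'}l\,ds+\mathbb I_{\theta\le t'}\,\ell(\theta,x_\theta)+\mathbb I_{\theta>t'}\,\varphi(t',x_{t'})\Big]. \tag{9}$$

The set $\mathscr U_{t'}$ is closed in a separable $L^2$ space. By the usual stability estimate for (1), the paths of the state and of the accumulated running cost depend continuously, in probability, on the initial state and the input. The cost is a bounded Borel functional of these paths, so $J(t',y,\boldsymbol u)$ is Borel in $(y,\boldsymbol u)$.

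By the Jankov–von Neumann theorem [19, Theorem 18.1], a Borel subset of a product of Polish spaces has a universally measurable selector. Hence there is a Borel map $y\mapsto\boldsymbol u^y$ such that $J(t',y,\boldsymbol u^y)\le\varphi(t',y)+\varepsilon$ for almost every $y$ with $(t',y)\in Q$, under the law of $x_{t'}$.

Approximate $y\mapsto(y,\boldsymbol u^y)$ pointwise by finite-valued Borel maps and substitute $y=x_{t'}$. Since $x_{t'}$ is independent of the later increments of $w$, the resulting inputs converge in $L^2$ to an admissible continuation of the constant input. By the same stability estimate, its conditional cost is $J(t',y,\boldsymbol u^y)$ at $y=x_{t'}$. Letting $\varepsilon\to0$ proves (9).

Now let $V^*-\varphi$, with $\varphi\in C^2$, have the local maximum $0$ at a free point $z\notin K_T$. After adding a multiple of $|\cdot-z|^4$, we have $\varphi\ge V$ on $K$. Suppose that $\mathscr A^u\varphi+l<0$ at $z$ for some $u$. Then there are $\varepsilon>0$ and a neighborhood $O$ of $z$ such that $\mathscr A^u\varphi+l\le-\varepsilon$ on $O\cap K$ and $\ell\le\varphi-\varepsilon$ on $O\cap\Sigma$.

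Take $z_j=(t_j,x_j)\to z$ with $V(z_j)\to\varphi(z)$. For large $j$ we have $z_j\in Q$, and the process leaves $O$ within a short time $\tau$ with probability $O(\tau^2)$. By (9) with $t'=t_j+\tau$ and Itô's formula,

$$V(z_j)-\varphi(z_j)\le\mathbb E\Big[\int_{t_j}^{\theta\wedge t'}(\mathscr A^u\varphi+l)\,ds+\mathbb I_{\theta\le t'}(\ell-\varphi)(\theta,x_\theta)\Big]\le-\varepsilon\tau+C\tau^2.$$

Fixing a small $\tau$ and letting $j\to\infty$ gives a contradiction.

Finally, Dynkin's formula gives $V\le\varphi^+$ for the barriers (8), so $V^*\le L^+$ on $K_T$. ∎

*Corollary 3.3:* There is a largest viscosity subsolution $\overline W$, and $V^*\le\overline W\le M$.

*Proof:* Let $\overline W$ be the upper semicontinuous envelope of the supremum of all viscosity subsolutions. Lemmas 3.1 and 3.2 give the bounds, and (8) gives the terminal condition. Suppose that $\overline W-\varphi$ has a local maximum, which we may assume strict, at a free point $z\notin K_T$. As in [18, Section 4], there are subsolutions $\psi_j$ and local maximizers $z_j\to z$ of $\psi_j-\varphi$ with $\psi_j(z_j)\to\overline W(z)$. These points are eventually free, so $H\varphi(z)=\lim H\varphi(z_j)\ge0$. ∎

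## IV. Weak Formulation

### A. Weak Problem

For $z\in Q$, let $\mathscr M_W(z)\supset\mathscr M_S(z)$ be the set of triples of finite nonnegative measures on $K\times U$, $\Sigma$ and $K_T$ that satisfy (6). Define

$$W(z)=\sup_{v\in\mathscr S}v(z),\qquad z\in K. \tag{10}$$

This function is lower semicontinuous, and $-M\le W\le V$. The following is the linear programming duality of [2], [6].

*Lemma 4.1:* For $z\in Q$, the set $\mathscr M_W(z)$ is convex and weak\* compact, and

$$W(z)=\min_{\mathscr M_W(z)}\big\{\langle l,\mu\rangle+\langle\ell,\eta\rangle+\langle L,\kappa\rangle\big\}. \tag{11}$$

*Proof:* Let $\mathscr C$ be the compact convex set of nonnegative triples in which $\mu$ has mass at most $T$ and the masses of $\eta$ and $\kappa$ sum to one. Testing (6) with $1$ and $t$ shows that $\mathscr M_W(z)$ is a closed convex subset of $\mathscr C$. Put

$$\mathscr G=v(z)+\langle\mathscr Av+l,\mu\rangle+\langle\ell-v,\eta\rangle+\langle L-v,\kappa\rangle.$$

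The right side of (11) is $\min_{\mathscr C}\sup_{v\in C^2}\mathscr G$. By the minimax theorem it equals $\sup_v\min_{\mathscr C}\mathscr G$.

For fixed $v$, let $\alpha=\max_K(Hv)^-$, and let $\beta$ be the smaller of $\min_\Sigma(\ell-v)$ and $\min_{K_T}(L-v)$. Then $\min_{\mathscr C}\mathscr G=v(z)-T\alpha+\beta$. This is at most $W(z)$, because $v-\alpha(T-t)+\beta\in\mathscr S$. It is at least $v(z)$ when $v\in\mathscr S$. ∎

### B. The Hamilton-Jacobi Problem

*Lemma 4.2:* There is a sequence $v_j\in\mathscr S$, uniformly bounded on $K$, that converges pointwise to $W$. Moreover, $W$ is the smallest viscosity supersolution.

*Proof:* Let $\varrho$ be a smooth even probability density supported in $[-1,1]$, and consider the regularized maximum

$$m_\varepsilon(a,b)=\int\max(a,b+\varepsilon s)\varrho(s)\,ds.$$

It is smooth and convex, and its partial derivatives are nonnegative with sum one. It lies between $\max(a,b)$ and $\max(a,b)+\varepsilon$, and it equals $a$ when $a\ge b+\varepsilon$. By convexity,

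$$\mathscr A^um_\varepsilon(v,v')+l\ge\partial_1m_\varepsilon\,(\mathscr A^uv+l)+\partial_2m_\varepsilon\,(\mathscr A^uv'+l).$$

Thus $m_\varepsilon(v,v')-\varepsilon$ satisfies (7) wherever $v$ and $v'$ do. Take a sequence $(v^i)$ that is dense in $\mathscr S$ for the norm of $C(K)$. Repeated use of $m_\varepsilon$ gives $v_j\in\mathscr S$ with $v_j\ge\max_{i\le j}v^i-1/j$. This proves the first claim.

The barriers (8) give $W\ge L^-$ on $K_T$. Suppose that $W-\varphi$ has the local minimum $0$, which we may assume strict, at a free point $z\notin K_T$, and that $H\varphi(z)>0$. For small $r$ and then small $\varepsilon$, the function $\varphi+2\varepsilon$ satisfies (7) within distance $2r$ of $z$, and $W>\varphi+3\varepsilon$ on the shell $K\cap\{r\le|\cdot-z|\le2r\}$. By compactness, $v_j>\varphi+3\varepsilon$ on this shell for some $j$.

Let $\chi$ be smooth, equal to $1$ within distance $r$ of $z$ and to $0$ beyond distance $2r$. Put

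$$\tilde v=v_j-\varepsilon+\chi\,\big(m_\varepsilon(v_j,\varphi+2\varepsilon)-v_j\big).$$

The last bracket vanishes near the shell, so $\tilde v\in\mathscr S$. But $\tilde v(z)\ge W(z)+\varepsilon$, which is impossible. Hence $W$ is a supersolution, and it is the smallest one by Lemma 3.1. ∎

We have now shown that

$$W\le V_*\le V\le V^*\le\overline W\quad\text{on }K. \tag{12}$$

It remains to bound $\overline W$ by $W$.

### C. Comparison Under Perturbation

Consider two problems with the same $U$, $g$ and $l$. Their drifts are $f'$ and $f$, their domains are $K'$ and $K$, and their boundary costs may differ. Driving both by the same input and noise gives the generator

$$\mathscr B^u\Phi=\partial_t\Phi+f'(t,y,u)\cdot\nabla_y\Phi+f(t,x,u)\cdot\nabla_x\Phi+\tfrac12\operatorname{tr}\big(\Gamma^{\mathsf T}\nabla^2_{(y,x)}\Phi\,\Gamma\big),\qquad \Gamma=\begin{pmatrix}g(t,y,u)\\ g(t,x,u)\end{pmatrix}.$$

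*Lemma 4.3:* Let $\psi_1$ be a viscosity subsolution of the primed problem, let $\psi_2$ be a viscosity supersolution of the other, and let $\Phi(t,y,x)$ be twice continuously differentiable. Consider the maximizers of

$$\psi_1(t,y)-\psi_2(t,x)-\Phi(t,y,x),\qquad (t,y)\in K',\ (t,x)\in K, \tag{13}$$

where the set of such triples is nonempty. Suppose that at every maximizer $t<T$ and both points are free. Then, at some maximizer and for some $u\in U$,

$$\mathscr B^u\Phi+l(t,y,u)-l(t,x,u)\ge0. \tag{14}$$

*Proof:* Put $\Phi_j=\Phi(t,y,x)+j(s-t)^2$ and maximize $\psi_1(s,y)-\psi_2(t,x)-\Phi_j$ over $K'\times K$. Along a subsequence, the maximizers converge to a maximizer of (13), and $\psi_1-\psi_2$ converges to its value there. By semicontinuity, $\psi_1$ and $\psi_2$ converge separately. Thus, for large $j$, both points are free and $s,t<T$.

Let $A$ be the Hessian of $\Phi_j$ at the maximizer. The theorem of sums [18, Theorem 3.2], which is valid on locally compact sets, gives for each $\varepsilon>0$ matrices $P_1,P_2$ with

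$$(D_{(s,y)}\Phi_j,P_1)\in\bar J^{2,+}_{K'}\psi_1(s,y),\qquad(-D_{(t,x)}\Phi_j,P_2)\in\bar J^{2,-}_{K}\psi_2(t,x),$$

and $\operatorname{diag}(P_1,-P_2)\le A+\varepsilon A^2$. At free points the viscosity inequalities extend to these limiting jets.

Choose $u$ attaining the minimum in the inequality for $\psi_2$, use the same $u$ for $\psi_1$, and subtract. The terms $\pm2j(s-t)$ cancel, and the second-order terms involve only spatial directions. We obtain (14) up to an error $C_j\varepsilon$, with the coefficients at $y$ evaluated at time $s$. Let $\varepsilon\to0$ and then $j\to\infty$, using the compactness of $U$. ∎

A *cone* in $E$ will mean a set

$$C(\beta,r)=\{s\beta':0<s<r,\ \|\beta'-\beta\|_E<r\},\qquad0<r<\|\beta\|_E.$$

The next estimate is the central step. It bounds the largest subsolution of a perturbed problem in terms of the smallest supersolution of the original one, for a whole cone of perturbations.

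*Proposition 4.4:* Assume (B) or (D). Fix a cost, $p\in\mathscr P$, $v\in\mathscr S_p$, a nonempty compact set $F\subset Q_p$, and $\gamma\in(0,1)$. There is a cone $C$ such that every $p'\in p+C$ lies in $\mathscr P$, has $F\subset Q_{p'}$, and satisfies

$$\overline W_{p'}\le W_p+\frac{2M}{\gamma}(W_p-v)+(4+T)\gamma\quad\text{on }F. \tag{15}$$

*Proof:* Unprimed symbols, including the drift $f$, refer to $p$, and primed symbols refer to $p'=p+b$.

*Step 1: Amplifying the slack.* Put

$$\sigma=\ell-v,\qquad\Lambda=2M/\gamma,\qquad\widehat W=W+\Lambda(W-v).$$

Then $\widehat W\ge W\ge\max(v,-M)$. We claim that $\widehat W$ is a viscosity supersolution for the cost $(l,\ell+\Lambda\sigma,L)$. Its free points are those of $W$, and the terminal condition is clear. If $\varphi$ touches $\widehat W$ from below at a free point with $t<T$, then $(\varphi+\Lambda v)/(1+\Lambda)$ touches $W$ from below. Hence, for some $u$,

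$$\mathscr A^u\varphi+l\le-\Lambda(\mathscr A^uv+l)\le0,$$

which proves the claim.

*Step 2: Choosing the perturbation.* We will choose $r\in(0,1]$ and a smooth vector field $\xi$ that vanishes on $F$. For $\lambda,\delta>0$ set

$$R(t,y,x)=\frac{y-x}{\delta e^{\lambda t}}-\xi(t,x),$$

and let $\mathcal T$ be the set of triples with $(t,y)\in K'$, $(t,x)\in K$ and $|R|\le r$. For fixed $\lambda$, we have $|y-x|=O(\delta)$ on $\mathcal T$. For any fixed $\lambda$ and all small $\delta$, we will have on $\mathcal T$

$$(t,y)\in\Sigma'\ \Rightarrow\ \sigma(t,x)\le3\gamma,\qquad\quad(t,x)\in\Sigma\ \Rightarrow\ \sigma(t,x)\ge\gamma, \tag{16}$$

and on $Z\times U$

$$|f'-f-\delta\lambda e^{\lambda t}\xi|\le\delta. \tag{17}$$

*Case (B).* Take $\xi=0$ and $r=1$, so that (17) is trivial. Let $b\in E$ satisfy

$$\|b-s(\sigma-2\gamma)\|\le s\gamma/2,$$

where $s>0$ is small enough that $p'\in\mathscr P$ and $F\subset Q'$. On $\Sigma'\cap K$ we have $b\le0$, hence $\sigma\le5\gamma/2$. On $\Sigma\cap K'$ we have $b\ge0$, hence $\sigma\ge3\gamma/2$. By compactness, (16) holds once $\delta$ is small, depending on $b$.

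*Case (D).* Choose a smooth function $\phi$ that vanishes on $F$ and satisfies $|\phi-(\sigma-2\gamma)|\le\gamma/2$ on a neighborhood $O$ of $\Sigma$. Take $\xi=\phi\nu$ and $r=\gamma r_0/4$. Let $b\in E$ be any field for which (17) holds.

Write $\epsilon=\delta e^{\lambda t}$ and $\phi=\phi(t,x)$. For small $\delta$, independently of $b$, every triple in $\mathcal T$ satisfies $\epsilon|\phi|\le r_0$ and $|\nu(x)-\nu(y)|\le r_0/2$, and has $(t,x)\in O$ if $x$ or $y$ lies in $X^\partial$.

Suppose that $y\in X^\partial$ and $\sigma(t,x)>3\gamma$. Then $\phi>\gamma/2$, so $|R/\phi|\le r_0/2$, and (4) gives

$$y=x+\epsilon\phi\,(\nu(x)+R/\phi)\in X^0,$$

a contradiction. Suppose that $x\in X^\partial$ and $\sigma(t,x)<\gamma$. Then $\phi<-\gamma/2$, and (4) applied at $y$ gives

$$x=y+\epsilon|\phi|\,(\nu(x)-R/|\phi|)\in X^0,$$

again a contradiction. This proves (16).

*Step 3: The effect of the exponential weight.* Let $\zeta=f'-f-\delta\lambda e^{\lambda t}\xi$. Applying $\mathscr B^u$ componentwise gives

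$$\mathscr B^uR=-\lambda R+\lambda\big(\xi(t,y)-\xi(t,x)\big)+\frac{f(t,y,u)-f(t,x,u)+\zeta(t,y)}{\delta e^{\lambda t}}-\mathscr A^u\xi(t,x).$$

The diffusion coefficient of $R$ is

$$S=\frac{g(t,y,u)-g(t,x,u)}{\delta e^{\lambda t}}-D_x\xi(t,x)\,g(t,x,u).$$

On $\mathcal T$ we have $|y-x|\le\delta e^{\lambda t}(1+\|\xi\|)$. Take $\delta$ so small that $\lambda|\xi(t,y)-\xi(t,x)|\le1$ there. By the Lipschitz conditions and (17), both $|\mathscr B^uR+\lambda R|$ and $|S|$ are then bounded on $\mathcal T$ by a constant independent of $\lambda$, $\delta$ and $b$. Since $|R|\le1$, there is a constant $C_0$, also independent of these, such that

$$\mathscr B^u|R|^4=4|R|^2R\cdot\mathscr B^uR+2|R|^2|S|^2+4|S^{\mathsf T}R|^2\le-4\lambda|R|^4+C_0|R|^2\le\frac{C_0^2}{16\lambda}. \tag{18}$$

Put $N=2M/r^4$ and fix $\lambda$ with $NC_0^2/(16\lambda)\le\gamma/4$. Then require $\delta$ to be small enough for all the conditions above, and also so that $l$, $\ell$ and $L$ change by at most $\gamma/2$ between $x$ and $y$ on $\mathcal T$.

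In both cases, the allowed perturbations include all $b=s\beta'\in E$ with $0<s<s_0$ and $\|\beta'-\beta_0\|<\gamma/2$, for some $s_0>0$. Here $\beta_0=\sigma-2\gamma$ in case (B), while $\beta_0=\lambda e^{\lambda t}\xi$ and $s=\delta$ in case (D). The embedding of $E$ is dense and continuous, so these $\beta'$ form a nonempty open subset of $E$. The allowed perturbations therefore contain a cone.

*Step 4: Comparison.* Let $\Phi=\gamma(T-t)+N|R|^4$. Suppose that the maximum of $\overline W_{p'}(t,y)-\widehat W(t,x)-\Phi$ exceeds $4\gamma$. At any maximizer $N|R|^4<2M$, so the maximizer lies in $\mathcal T$.

If $(t,y)\in\Sigma'$, then (16) gives

$$\overline W_{p'}(t,y)>v(t,x)+4\gamma\ge\ell(t,x)+\gamma>\ell(t,y).$$

If $(t,x)\in\Sigma$, then (16) gives

$$(\ell+\Lambda\sigma)(t,x)\ge M\ge\overline W_{p'}(t,y)>\widehat W(t,x).$$

Both points are thus free. If $t=T$, the terminal conditions would give $4\gamma<L(y)-L(x)\le\gamma/2$, so $t<T$. Lemma 4.3 and (18) now yield

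$$0\le-\gamma+\gamma/4+\gamma/2,$$

which is false. The maximum is therefore at most $4\gamma$. Taking $y=x$ with $(t,x)\in F$, where $R=0$, proves (15). ∎

### D. Exceptional Sets

The following covering argument is due to Zajíček [17].

*Lemma 4.5:* Let $A\subset E$. If every $p\in A$ has a cone $C$ with $(p+C)\cap A=\emptyset$, then $A$ is thin.

*Proof:* Every cone contains a cone $C(\beta,r)$ with $r$ rational and $\beta$ in a fixed countable dense set. By separability, $A$ splits into countably many pieces, each having a common cone $C(\beta,r)$ and diameter less than $r\|\beta\|_E$. Choose $\beta^*\in E^*$ of norm $1/\|\beta\|_E$ with $\beta^*(\beta)=1$.

For $p,p'$ in one piece, write $p'-p=s\beta+k$ with $k\in\ker\beta^*$. We may assume $s\ge0$, and then $s<r$. If $\|k\|_E<rs$, then $p'\in p+C(\beta,r)$, which is excluded. Hence $s\le\|k\|_E/r$. The piece is thus the graph of a Lipschitz function on a subset of $\ker\beta^*$, and this function extends to the whole hyperplane. ∎

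The next lemma shows that noise at the initial point removes a gap that is confined to a null set.

*Lemma 4.6:* If $\overline W=W$ Lebesgue almost everywhere in $Q$, then $\overline W(z)=W(z)$ at every diffusive point $z=(t,x)$.

*Proof:* Put $D=\overline W-W$, which is upper semicontinuous with values in $[0,2M]$. Choose $r>0$ so small that $F=Z\cap\{|\cdot-z|\le r\}$ lies in $Q$, and that the ellipticity in (N1) or the form of the coefficients in (N2) holds near $F$. Fix $\varepsilon>0$. The set $S=F\cap\{D\ge\varepsilon\}$ is compact and null. We claim that there are $\varphi\in C^2$ with

$$\varphi\ge0\text{ on }K,\qquad\mathscr A^u\varphi\le-1\text{ on }S\times U,\qquad\varphi(z)\text{ arbitrarily small}. \tag{19}$$

*Under (N1).* Take any triple in $\mathscr M_W(z)$, and let $\bar\mu$ be the marginal of $\mu$ on $K$. Testing (6) with functions of time shows that $\bar\mu$ charges no time slice. In the interior of $F$, away from the slice at time $t$, (6) says that $\bar\mu$ solves a Fokker–Planck equation. Its coefficients are the conditional averages of $f$ and $gg^{\mathsf T}$ over $u$.

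A finite nonnegative measure that solves such an equation, with bounded Borel coefficients and a uniformly positive definite diffusion matrix, is absolutely continuous [20, Section 6.3]. Thus $\bar\mu(S)=0$. Take continuous $k_i\downarrow\mathbb I_S$. By Dini's theorem, $\max_{\mathscr M_W(z)}\langle k_i,\mu\rangle\to0$. Lemma 4.1 for the cost $(-k_i,0,0)$ gives smooth subsolutions $v$ with $v(z)$ arbitrarily close to zero. They are nonpositive on $K$, because the value for this cost is nonpositive. So $\varphi=-v$ satisfies (19).

*Under (N2).* Cut off $f_0$ and $g_0$ away from $F$ so that they have compact support. Let $y^{y}_\tau$ be the diffusion with these coefficients started from $y$, and let $\mathscr A_0$ be its space-time generator. By Hörmander's theorem [21, Section 2.3], the bracket condition at $x$ implies that $y^{x}_\tau$ has a density for each $\tau>0$. We can therefore choose $k\in C_c^\infty$, vanishing at times $s\ge T$, such that $\mathbb I_S\le k\le1$ and

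$$\varphi_0(s,y)=\mathbb E\int_0^\infty k(s+\tau,y^y_\tau)\,d\tau$$

is arbitrarily small at $z$. This function is smooth, $\mathscr A_0\varphi_0=-k$, and $0\le\varphi_0\le T$ on $K$. For $\omega=\sqrt{\varphi_0+\alpha}$ with $\alpha\in(0,1)$, we have on $F$

$$\mathscr A^u\omega=\frac{-k+a\cdot g_0^{\mathsf T}\nabla\varphi_0}{2\omega}-\frac{|g_0^{\mathsf T}\nabla\varphi_0|^2}{8\omega^3}\le-\frac k{2\omega}+\frac{\|a\|^2}2\,\omega.$$

Hence $\varphi=2\sqrt{T+1}\,e^{\|a\|^2(T-s)/2}\omega$, with $\alpha$ small, satisfies (19).

*Conclusion.* Put $\Psi=\varepsilon+2Mr^{-2}|\cdot-z|^2+k_0\varphi$. Choose first the constant $k_0$ and then $\varphi$ so that $\mathscr A^u\Psi\le-1$ on $S\times U$ and $\Psi(z)\le2\varepsilon$. Suppose that $\max_K(D-\Psi)>0$. Then all maximizers lie in $S$.

Apply Lemma 4.3 to $\overline W$ and $W$ with $\Phi_j(s,y,y')=\Psi(s,y')+j|y-y'|^2$. As $j\to\infty$, the maximizers approach the diagonal over $S\subset Q$, so the lemma applies for large $j$. Moreover $j|y-y'|^2\to0$ at these maximizers [18, Proposition 3.7]. Since $\mathscr B^u|y-y'|^2\le C|y-y'|^2$, the limit of (14) gives $\mathscr A^u\Psi\ge0$ at a point of $S\times U$. This is a contradiction. Thus $D(z)\le\Psi(z)\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

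### E. Equivalence of the Weak and Strong Problems

We can now state and prove the main result.

*Theorem 4.7:* Assume the setting of Section II, with perturbations of type (B) or (D).

(i) For every $p\in\mathscr P$, every cost and every $z\in Q_p$,

$$W_p(z)=\liminf_{p'\to p}V_{p'}(z)=\liminf_{p'\to p}\overline W_{p'}(z). \tag{20}$$

In particular, $W_p(z)=V_p(z)$ if and only if $p'\mapsto V_{p'}(z)$ is lower semicontinuous at $p$.

(ii) Fix a finite Borel measure $\pi$ on $Z$. There is a thin set $\mathscr N\subset E$ such that every $p\in\mathscr P\setminus\mathscr N$ has the following properties.

(a) For every cost, $W_p=(V_p)_*$ at all points of $Q_p$.

(b) There is a dense $G_\delta$ set $G_p\subset Q_p$, independent of the cost, which has full Lebesgue measure and full $\pi$-measure in $Q_p$ and contains every diffusive point. For every cost and every $z\in G_p$, the function $V_p$ is continuous at $z$ and

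$$V_p(z)=\sup\big\{v(z):v\in C^2,\ \mathscr Av+l\ge0\text{ on }K\times U,\ v\le\ell\text{ on }\Sigma,\ v\le L\text{ on }K_T\big\}. \tag{21}$$

(c) At every $z\in G_p$, the set $\mathscr M_W(z)$ is the closed convex hull of $\mathscr M_S(z)$. For every cost, $\psi_1(z)\le\psi_2(z)$ for all viscosity subsolutions $\psi_1$ and supersolutions $\psi_2$.

*Proof:* (i) If $v\in\mathscr S_p$ and $\varepsilon>0$, then $v-\varepsilon(1+T-t)$ satisfies (7) strictly. By compactness it belongs to $\mathscr S_{p'}$ for all $p'$ near $p$. Hence $W_p(z)\le\liminf W_{p'}(z)$.

Conversely, apply Proposition 4.4 with $F=\{z\}$ and with $v$ such that $W_p(z)-v(z)\le\gamma^2$. A cone contains arbitrarily small vectors, so

$$\liminf_{p'\to p}\overline W_{p'}(z)\le W_p(z)+(2M+4+T)\gamma.$$

Letting $\gamma\to0$ and using (12) proves (20). The last assertion follows because $W_p\le V_p$.

(ii) Add Lebesgue measure on $Z$ to $\pi$. Let $c$ range over a countable dense set of costs, let $F$ range over the nondegenerate closed boxes in $Z$ with rational vertices, and let $q$ range over the rationals. Let $I$ be either of the functionals

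$$I(\psi)=\int_F\psi\,d\pi,\qquad I(\psi)=\inf_F\psi.$$

For each such choice, put

$$A=\{p\in\mathscr P:F\subset Q_p,\ I(W_p)<q<I(\overline W_p)\}.$$

Let $p\in A$. Choose $\gamma\in(0,1)$ with $I(W_p+(4+T)\gamma)<q$, and take $v_j$ from Lemma 4.2. For large $j$,

$$I\Big(W_p+\frac{2M}\gamma(W_p-v_j)+(4+T)\gamma\Big)<q.$$

For the integral this follows from dominated convergence. For the infimum it follows from convergence at one point where $W_p+(4+T)\gamma<q$. Proposition 4.4 then gives a cone $C$ with $I(\overline W_{p'})<q$ for all $p'\in p+C$. Thus $p+C$ misses $A$, and $A$ is thin by Lemma 4.5.

Let $\mathscr N$ be the union of these countably many sets. For $p\notin\mathscr N$,

$$I(W_p)=I(\overline W_p)\quad\text{for all chosen costs, all }F\subset Q_p\text{ and both functionals }I. \tag{22}$$

If two costs differ by at most $\varepsilon$ in each component, then subtracting $\varepsilon(1+T-t)$ turns a smooth or viscosity subsolution for one into a subsolution for the other. So $W_p$ and $\overline W_p$ are Lipschitz functions of the cost in the supremum norm, and (22) extends to all costs.

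The boxes provide a neighborhood base at each point of $Q_p$. Equality of the infima in (22) therefore gives $(\overline W_p)_*=W_p$ on $Q_p$, and (a) follows from (12).

Let $G_p$ be the set of points of $Q_p$ at which $\overline W_p=W_p$ for all costs, or equivalently for the countable dense set of costs. Since $\overline W_p-W_p$ is nonnegative and upper semicontinuous, $G_p$ is a $G_\delta$ set. Equality of the integrals in (22) shows that it has full measure, and hence it is dense. By Lemma 4.6 it contains every diffusive point. Now (12) gives (b).

The comparison statement in (c) follows from $\psi_1\le\overline W_p$ and $W_p\le\psi_2$. Finally, by (11) and (21), every weak\* continuous linear functional has the same infimum on $\mathscr M_S(z)$ as on $\mathscr M_W(z)$. The Hahn–Banach theorem gives the remaining statement. ∎

Taking $\pi$ to be a Dirac measure gives generic exactness at any prescribed interior initial point, whether or not it is diffusive. If the inputs are enlarged to weak or relaxed controls, the value stays between $W$ and $V$, so the theorem also applies to those formulations.

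## V. Polynomial Problems and Examples

### A. A One-Parameter Family

A thin set may contain all polynomial perturbations. We therefore give a version with one real parameter, which preserves polynomial data. For $\rho\ge0$, add a cost-free input of size $\rho$:

$$dx_s=\big(f(s,x_s,u_s)+\rho\,a_s\big)\,ds+g(s,x_s,u_s)\,dw_s,\qquad a_s\in\mathbb R^n,\ |a_s|\le1. \tag{23}$$

A superscript $\rho$ refers to this system.

*Corollary 5.1:* Let $X$ satisfy (4). On $[0,T)\times X^0$,

$$V^{\rho'}\le\overline W^{\rho'}\le W^\rho\le V^\rho\quad\text{for }\rho'>\rho\ge0,\qquad\quad W^\rho=\lim_{\rho'\downarrow\rho}V^{\rho'}. \tag{24}$$

Given $\pi$, conclusions (a)–(c) of Theorem 4.7 hold for (23) for all but countably many $\rho$.

*Proof:* The HJB operator of (23) is $H\varphi-\rho|\nabla\varphi|$. A viscosity subsolution for $\rho'$ is therefore a subsolution for $\rho$ with any added drift $b$ such that $\|b\|\le\rho'-\rho$. Applying (20) with $E=C^1(Z;\mathbb R^n)$ gives $\overline W^{\rho'}\le W^\rho$. The other inequalities follow from (12).

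If $v$ is a smooth subsolution for $\rho$, then $v-(\rho'-\rho)(T-t)\max_K|\nabla v|$ is one for $\rho'$. This gives the limit in (24).

For each cost, box and functional $I$ in the proof of Theorem 4.7, the open intervals $(I(W^\rho),I(\overline W^\rho))$ are pairwise disjoint by (24). Only countably many of them are nonempty. So (22) holds outside a countable set of $\rho$, and the rest of that proof applies. ∎

### B. Lasserre's Hierarchy

Suppose that the dynamics and costs are polynomial on $Z\times U$. Let $X=\{h_i\ge0\text{ for all }i\}$ and $U$ be basic semialgebraic sets, each with a ball constraint in its description. Assume that $X$ satisfies (4) and that $X^\partial$ is the union of the faces $X\cap\{h_i=0\}$.

Let $V^\rho_{(2k)}(z)$ be the supremum of $v(z)$ over the polynomials of degree at most $2k$ for which the inequalities in (21), written for (23), have Putinar certificates of degree at most $2k$. The boundary inequality is certified on each face. For $\rho=0$ this is the SOS hierarchy of [6], with the faces made explicit.

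*Corollary 5.2:* For every $z\in[0,T)\times X^0$ and $\rho\ge0$,

$$\lim_{k\to\infty}V^\rho_{(2k)}(z)=\lim_{\rho'\downarrow\rho}V^{\rho'}(z).$$

For all but countably many $\rho$, this limit equals $V^\rho(z)$ at almost every $z$ and at every diffusive $z$.

*Proof:* Feasible polynomials are smooth subsolutions. Conversely, if $v$ is a smooth subsolution, then $v-\varepsilon(1+T-t)$ satisfies all the inequalities strictly, and so does a close polynomial approximation in $C^2(Z)$. By Putinar's theorem [22], a polynomial that is strictly positive on a basic semialgebraic set with a ball constraint has a certificate. The hierarchy therefore converges to $W^\rho(z)$, and Corollary 5.1 applies. ∎

### C. Examples

*Example 5.3 (A gap on an open set):* Let $T=3$, $X=[0,50]$, $U=[0,12]$ and $P(t)=(t-1)^2(t-2)^2$. Take

$$f=P'(t)+u,\qquad g=0,\qquad l=0,\qquad\ell=(t-2)^2+x,\qquad L=1. \tag{25}$$

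Along any trajectory, $x_s-P(s)$ is nondecreasing. A trajectory that is alive at time $1$ thus never reaches $0$. Every remaining outcome costs at least $1$, so $V(t,x)\ge1$ for $t<1$.

Now let $t<1$ and $0<x<P(t)$. Follow $x_s=xP(s)/P(t)$ on $[t,1]$ and $x_s=P(s)$ on $[1,2]$. The required input lies in $U$, since $-12\le P'\le0$ on $[0,1]$. Stopping at $(2,0)$ gives an element of $\mathscr M_W(t,x)$ of zero cost, so $W(t,x)=0$.

Here $\mu$ does not charge the boundary, the data are polynomial, and the convexity assumptions of [6] hold. Theorems 4.4, 4.5 and 5.2 of [6] therefore require an additional hypothesis.

*Example 5.4 (Codimension one is attained):* Add to the drift in (25) a small $b\in E=C^1(Z)$. Label each point $(s,x)$ by the number $\alpha$ for which the solution of $\dot y=P'+b(\cdot,y)$ with $y(0)=4+\alpha$ passes through it. Then $\alpha$ is nondecreasing along controlled trajectories. The boundary $x=0$ becomes a graph $\alpha=\omega_b(s)$, with $|\omega_b+P|\le3\|b\|$.

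Let $m_1$ and $m_2$ be the maxima of $\omega_b$ on $[0,3/2]$ and $[3/2,3]$. They are attained at times $s_1$ near $1$ and $s_2$ near $2$.

Suppose that $m_1=m_2$, and start near $(0,3)$. A trajectory that is alive at $s_1$ never reaches $0$, so $V\ge3/4$. In the weak problem one can use $u=12$ until $\alpha=m_1$, then use $u=0$ and stop at $s_2$. This gives $W\le1/4$. Thus (a) and (b) of Theorem 4.7 fail whenever $m_1=m_2$.

The function $m_1-m_2$ is continuous in $b$, and it equals $b+O(b^2)$ for constant $b$. Its zero set therefore disconnects every small ball about the origin of $E$. In this sense the codimension in Theorem 4.7 cannot be improved for drift perturbations.

The same construction shows that $G_p$ cannot always be replaced by $Q_p$. Take $U=\{0\}$ and any small $b$ in the open set $\{m_1<m_2\}$. The trajectory starting at time $0$ with $\alpha=m_1$ is killed near time $1$. In the weak problem it may continue until it meets the boundary near time $2$. At this initial point $V\ge3/4$ and $W\le1/4$.

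*Example 5.5 (Interior noise alone is not enough):* Keep $T$, $X$ and the cost of Example 5.3, and take

$$dx_s=-u_s(1-s)^+\,ds+x_s\,dw_s,\qquad u_s\in[0,1].$$

Every point of $Q$ satisfies (N1). A process that is alive at time $1$ never reaches $0$, so $V(0,x)\ge1$. On the other hand, the input $u=1$ brings the process to $0$ before time $1$, without reaching $50$, with probability tending to one as $x\downarrow0$. In the weak problem it can wait there with $u=0$ and stop at time $2$. Hence $W(0,x)\to0$. The exceptional set $\mathscr N$ is thus needed even when all interior points are diffusive.

## VI. Concluding Remarks

For a killed degenerate diffusion, the occupation measure program computes the best value obtainable after an arbitrarily small change of the model. Outside a thin set of models, this agrees with the true value almost everywhere in the interior and at every diffusive point, for all costs. No controllability or nondegeneracy at the boundary is required.

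The perturbations in Theorem 4.7 depend on both time and state, and the theorem gives no algebraic test for deciding whether a particular model is exceptional. The proof also gives no convergence rate for the SOS hierarchy, because the weight $\lambda$ depends on a nearly optimal subsolution. Quantitative estimates and an extension to processes with jumps are left for future work.

## References

[1] R. B. Vinter and R. M. Lewis, "The equivalence of strong and weak formulations for certain problems in optimal control," *SIAM J. Control Optim.*, vol. 16, pp. 546–570, 1978.

[2] W. H. Fleming and D. Vermes, "Convex duality approach to the optimal control of diffusions," *SIAM J. Control Optim.*, vol. 27, pp. 1136–1155, 1989.

[3] A. G. Bhatt and V. S. Borkar, "Occupation measures for controlled Markov processes: characterization and optimality," *Ann. Probab.*, vol. 24, pp. 1531–1562, 1996.

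[4] T. G. Kurtz and R. H. Stockbridge, "Existence of Markov controls and characterization of optimal Markov controls," *SIAM J. Control Optim.*, vol. 36, pp. 609–653, 1998.

[5] P. Bank and F. de Feo, "Duality methods in stochastic optimal control," arXiv:2602.17823, 2026.

[6] A. Pakniyat and R. Vasudevan, "A convex duality approach to optimal control of killed Markov processes," in *Proc. IEEE Conference on Decision and Control*, 2019.

[7] R. Dumitrescu, M. Leutscher, and P. Tankov, "Control and optimal stopping mean field games: a linear programming approach," arXiv:2011.11533, 2020.

[8] D. Henrion, M. Junca, and M. Velasco, "Moment-SOS hierarchy and exit time of stochastic processes," arXiv:2101.06009, 2021.

[9] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[10] G. Barles and B. Perthame, "Exit time problems in optimal control and vanishing viscosity method," *SIAM J. Control Optim.*, vol. 26, pp. 1133–1148, 1988.

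[11] G. Barles and J. Burdeau, "The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems," *Comm. Partial Differential Equations*, vol. 20, pp. 129–178, 1995.

[12] G. Barles and E. Rouy, "A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications," *Comm. Partial Differential Equations*, vol. 23, pp. 1995–2033, 1998.

[13] E. Bayraktar, Q. Song, and J. Yang, "On the continuity of stochastic exit time control problems," arXiv:0907.0062, 2009.

[14] D. Criens, H. Park, and J. Park, "Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients," arXiv:2611.21092, 2026.

[15] N. Augier, M. Korda, and R. Rios-Zertuche, "Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control," arXiv:2503.13780, 2025.

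[16] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, pp. 552–561, 1986.

[17] L. Zajíček, "On the points of multiplicity of monotone operators," *Comment. Math. Univ. Carolin.*, vol. 19, pp. 179–189, 1978.

[18] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, pp. 1–67, 1992.

[19] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[20] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

[21] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[22] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, pp. 969–984, 1993.
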